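# A transversality criterion for nonautonomous differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of a differential inclusion with endpoint constraints form the intersection of two closed subsets of $L^\infty\times L^1$, given by the integral and the pointwise constraint. We prove that these sets are transversal at a solution if and only if the solution has no nontrivial adjoint curve. The right-hand side has a closed graph depending measurably on time, and is either integrably bounded or integrably Lipschitz. In the first case no continuity in the state is assumed, and adjoint curves may jump along the solutions of a second differential inclusion. Under the same assumptions, we characterize when a local Filippov estimate in $W^{1,1}$ holds uniformly with respect to the initial time and to errors in the state and the velocity. We also show that transversality forces a directional Lipschitz property, and we obtain sufficient conditions for local controllability.

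## 1. Introduction

A solution of a differential inclusion satisfies two constraints of different nature: its state is the integral of its velocity, and the two lie pointwise in a given graph. Linearization, error bounds and controllability all depend on how these constraints meet.

Bivas, Krastanov and Ribarska [6], and Bivas and Minkov [7] in the nonautonomous case, proved that they are subtransversal in $L^\infty\times L^1$ when the right-hand side is Lipschitz and the terminal state is free (see also [13]). Their argument rests on Filippov's theorem. In [7] a terminal set is then treated under a controllability assumption on the linearized inclusion. We ask exactly when the two constraints are *transversal*, that is, uniformly subtransversal under small translations. In particular, we ask how much of the Lipschitz assumption is needed.

Consider
$$\dot x(t)\in F(x(t),t)\ \text{ a.e. on } I=[0,T],\qquad \gamma x:=(x(0),x(T))\in S, \tag{1.1}$$
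where $S\subset\mathbb R^{2n}$ is closed. Throughout, the graphs $G(t):=\operatorname{gph}F(\cdot,t)$ are closed and depend measurably on $t$. Moreover, there is $m\in L^1(I)$, $m\ge1$, for which one of the following holds:

- **(HB)** $|y|\le m(t)$ for all $(x,y)\in G(t)$;
- **(HL)** $F(\cdot,t)$ has nonempty values and is $m(t)$-Lipschitz.

Case (HL) is the setting of [7]. Under (HB) the map $F$ may be discontinuous and its values may be empty, so state constraints are included. Convexity is never assumed.

We equip $X\times Y:=L^\infty(I,\mathbb R^n)\times L^1(I,\mathbb R^n)$ with the norm $\|u\|_\infty+\|y\|_1$ and put
$$A:=\{(x,\dot x): x\in W^{1,1},\ \gamma x\in S\},\qquad B:=\{(u,y)\in X\times Y:(u(t),y(t))\in G(t)\text{ a.e.}\}.$$
Fix $\bar z=(\bar x,\dot{\bar x})\in A\cap B$. The sets $A$ and $B$ are *transversal* at $\bar z$ if there are $K,\delta>0$ such that
$$\operatorname{dist}\big(z,A\cap(B-w)\big)\le K\operatorname{dist}(z+w,B)\quad\text{for } z\in A,\ \|z-\bar z\|\le\delta,\ \|w\|\le\delta. \tag{T}$$
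By the triangle inequality this is equivalent to the usual definition (see [15, 17]). For $w=(a,b)$, the set $A\cap(B-w)$ consists of the solutions of $\dot x+b\in F(x+a,t)$, $\gamma x\in S$. Thus $a$ is an error in the state and $b$ is an error in the velocity.

Our main result, Theorem 4.1, is the equivalence
$$A\text{ and }B\text{ are transversal at }\bar z\iff \bar z\text{ has no nontrivial adjoint curve.}$$
An adjoint curve combines two motions. The slow one obeys an Euler–Lagrange inclusion $\dot p\in\overline{\operatorname{co}}\,W(t,p)$, built from normals that are local in the state and global in the velocity. The fast one takes no time and obeys $p'\in\operatorname{co}E^\pm(t,p)$. The sets $E^-$ and $E^+$ record the directions in which these normals fail to be integrably bounded just before and just after $t$.

For the initial value problem only the fast motion matters. Estimate (T) holds uniformly in the initial time if and only if the fast inclusions have no solution ending at the origin (Theorem 5.1). Some discontinuous maps that are not even one-sided Lipschitz satisfy this condition. On the other hand, transversality always forces $F$ to be Lipschitz along an open cone of directions. For a single-valued $F$ it forces integrable Lipschitz continuity near $\bar x$ (Theorem 5.2).

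Dual characterizations of transversality are known in Asplund spaces [17], but neither $X$ nor $Y$ is Asplund. For Lipschitz and pseudo-Lipschitz inclusions, the closest results are the extended Euler–Lagrange and Weierstrass conditions [10, 14, 18, 20]. The absence of abnormal arcs satisfying them is the standard sufficient condition for controllability. It is not necessary for transversality, even under (HL) (Example A.1). Filippov theorems beyond the Lipschitz case are known under one-sided Lipschitz assumptions [3, 12, 16]; these are sufficient conditions for estimates in the uniform norm. Under state constraints, linear estimates in $W^{1,1}$ may fail [5]. We know of no earlier necessary and sufficient condition for (T) in terms of $F$. We do not characterize the weaker property of subtransversality.

Several tools are borrowed. Decoupling the state by a penalty and applying Ekeland's principle follows [10, 20]. That Fréchet subgradients in $L^1$ involve global inequalities was shown by Chieu [9]. We describe jumps by the graph completions of Bressan and Rampazzo [8], applied here to the adjoint arc.

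Section 2 defines adjoint curves. Section 3 relates (T) to approximate multipliers. The criterion is proved in Section 4 and applied in Section 5. The appendix contains three examples.

## 2. Normals to the graph and adjoint curves

We write $\mu$ for Lebesgue measure and $\bar{\mathbf B}$ for the closed Euclidean unit ball. A vector $\zeta$ is a *Fréchet $\varepsilon$-normal* to $S$ at $\xi$ if
$$\langle\zeta,\xi'-\xi\rangle\le\varepsilon|\xi'-\xi|+o(|\xi'-\xi|)\quad\text{for }\xi'\in S.$$
The limiting normal cone $N_S(\xi)$ consists of the limits of Fréchet $\varepsilon_k$-normals at points $\xi_k\to\xi$, where $\varepsilon_k\to0$ (see [18, Section 1.1]).

**Definition 2.1.** We write $q\in\Gamma_\varepsilon(t,p)$ if there are a *base point* $(u,y)\in G(t)$ with $|u-\bar x(t)|\le\varepsilon$ and a *constant* $\sigma\ge0$ such that
$$\langle q,u'-u\rangle+\langle p,y'-y\rangle\le\varepsilon|y'-y|+\sigma|u'-u|^2\quad\text{for all }(u',y')\in G(t). \tag{2.1}$$
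The set $W(t,p)$ consists of the limits of sequences $q_k\in\Gamma_{\varepsilon_k}(t,p)$, $\varepsilon_k\to0$, whose base points tend to $\bar z(t)$.

Clearly $0\in W(t,0)$. With unchanged base points, we have
$$\Gamma_\varepsilon(t,p)\subset\Gamma_{\varepsilon+|p-p'|}(t,p'),\qquad R\,\Gamma_\varepsilon(t,p)\subset\Gamma_{R\varepsilon}(t,Rp)\quad(R\ge1). \tag{2.2}$$

It suffices to test (2.1) on a Castaing representation of $G$. Hence the admissible tuples $(t,p,q,u,y,\sigma)$ form a Lebesgue$\,\otimes\,$Borel measurable set. The measurability of the suprema and selections below follows from the measurable projection and selection theorems [4], which we use without further comment.

For a unit vector $e$ put
$$\ell_\varepsilon(t;p,e):=\sup\big\{|q|:\ q\in\Gamma_\varepsilon(t,p),\ \big|q-|q|e\big|\le\varepsilon|q|\big\},\qquad\sup\emptyset:=0 .$$
Let $U^-_\varepsilon(t):=(t-\varepsilon,t)\cap I$ and $U^+_\varepsilon(t):=(t,t+\varepsilon)\cap I$.

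**Definition 2.2.** The set $E^\pm(t,p)$ consists of the unit vectors $e$ such that
$$\int_{U^\pm_\varepsilon(t)}\ell_\varepsilon(\tau;p,e)\,d\tau=+\infty\quad\text{for every }\varepsilon>0 .$$

By (2.2),
$$\ell_\varepsilon(\cdot\,;p,e)\le\ell_{\varepsilon'}(\cdot\,;p',e')\quad\text{if }\varepsilon'\ge\varepsilon+|p-p'|+|e-e'|, \tag{2.3}$$
so the sets $E^\pm(t,p)$ are compact. If $F$ is autonomous and $0<t<T$, both are simply the set of limits of $q_k/|q_k|$, where $q_k\in\Gamma_{\varepsilon_k}(t,p)$, $\varepsilon_k\to0$ and $|q_k|\to\infty$.

**Lemma 2.3.** *Under* (HL) *all the sets $E^\pm(t,p)$ are empty. Moreover, if $q\in W(t,p)$, then $|q|\le m(t)|p|$ and*
$$(q,p)\in N_{G(t)}(\bar z(t)),\qquad\langle p,y-\dot{\bar x}(t)\rangle\le0\quad\text{for all }y\in F(\bar x(t),t). \tag{2.4}$$

*Proof.* In (2.1) take $u'=u+hq$ and $y'\in F(u',t)$ with $|y'-y|\le hm(t)|q|$, and let $h\downarrow0$. This gives $|q|\le m(t)(|p|+\varepsilon)$ on $\Gamma_\varepsilon(t,p)$, and the first two assertions follow.

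By (2.1), $(q,p)$ is a Fréchet $\varepsilon$-normal to $G(t)$ at the base point, which gives the first part of (2.4). For the second, let $(u_k,y_k)$ be the base points. Approximate $y$ by $y_k'\in F(u_k,t)$ and use (2.1) with $(u',y')=(u_k,y_k')$. ∎

**Lemma 2.4.** (a) *Fix $t$, $p$ and a sign. Suppose that $\langle v,e\rangle+c<0$ for all $e\in E^\pm(t,p)$, where $(v,c)\in\mathbb R^n\times\mathbb R$. Then there are $\varepsilon>0$ and an integrable $\kappa\ge0$ such that*
$$\langle v,q\rangle+c|q|\le\kappa(\tau)\quad\text{for a.e. }\tau\in U_\varepsilon^\pm(t)\text{ and all }q\in\Gamma_\varepsilon(\tau,p).$$
(b) *There is a countable set $J\subset I$ such that $E^-(t,\cdot)=E^+(t,\cdot)$ for $t\notin J$.*

*Proof.* (a) The unit vectors with $\langle v,e\rangle+c\ge0$ form a compact set disjoint from $E^\pm(t,p)$. Cover it by finitely many balls $e_i+\varepsilon_i\bar{\mathbf B}$ such that $\ell_{\varepsilon_i}(\cdot\,;p,e_i)$ is integrable on $U^\pm_{\varepsilon_i}(t)$. Take $\varepsilon\le\min_i\varepsilon_i$ and $\kappa=(|v|+|c|)\sum_i\ell_{\varepsilon_i}(\cdot\,;p,e_i)$ on $U^\pm_\varepsilon(t)$, extended by zero.

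(b) Let $\varepsilon$ be rational and let $(p',e')$ belong to a countable dense set. Consider the open set of those $t\in(0,T)$ near which $\ell_\varepsilon(\cdot\,;p',e')$ is integrable. Let $J$ consist of $0$, $T$ and the endpoints of the components of all these open sets. If $t\notin J$ and one of these functions is integrable on one side of $t$, then it is integrable near $t$.

Now let $t\notin J$ and $e\notin E^+(t,p)$. For some rational $\varepsilon$ the function $\ell_{3\varepsilon}(\cdot\,;p,e)$ is integrable on the right of $t$. By (2.3) we can choose $(p',e')$ in the dense set with
$$\ell_\varepsilon(\cdot\,;p,e)\le\ell_{2\varepsilon}(\cdot\,;p',e')\le\ell_{3\varepsilon}(\cdot\,;p,e).$$
Hence $e\notin E^-(t,p)$. The other inclusion is symmetric. ∎

Let $\theta:[0,1]\to I$ be continuous and nondecreasing. A *side function* for $\theta$ is a map $\omega:[0,1]\to\{-,+\}$ such that, on each level set of $\theta$, the points with $\omega=-$ precede those with $\omega=+$. If $\theta$ is onto, then $\theta^{-1}(t)$ is a single point for all but countably many $t$.

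**Definition 2.5.** An *adjoint curve* for $\bar z$ consists of a continuous nondecreasing surjection $\theta:[0,1]\to I$, a side function $\omega$, a function $q\in L^1(I,\mathbb R^n)$, an integrable $\lambda:[0,1]\to[0,\infty)$, a measurable $e:[0,1]\to\bar{\mathbf B}$ and a map $p:[0,1]\to\mathbb R^n$ such that

- **(A1)** $p(s)=p(0)+\int_0^{\theta(s)}q(t)\,dt+\int_0^s\lambda(s')e(s')\,ds'$ for all $s$;
- **(A2)** $q(t)\in\overline{\operatorname{co}}\,W\big(t,p(\theta^{-1}(t))\big)$ for a.e. $t$;
- **(A3)** $e(s)\in\operatorname{co}E^{\omega(s)}(\theta(s),p(s))$ for a.e. $s$ with $\lambda(s)>0$;
- **(A4)** $(p(0),-p(1))\in N_S(\gamma\bar x)$.

It is *nontrivial* if $\|p\|_\infty+\|\lambda\|_1>0$.

Thus $p\circ\theta^{-1}$ has bounded variation, and the intervals on which $\theta$ is constant carry the paths of its jumps.

## 3. Approximation results

**Definition 3.1.** An arc $p\in W^{1,1}(I,\mathbb R^n)$ is an *$\varepsilon$-multiplier* if there are a measurable selection $(u,y)$ of $G$, a measurable set $Z\subset I$ and a point $\xi\in S$ such that

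- **(M1)** $\dot p(t)\in\Gamma_\varepsilon(t,p(t))$ with base point $(u(t),y(t))$ for a.e. $t\notin Z$, and $\|y-\dot{\bar x}\|_1\le\varepsilon$;
- **(M2)** $\mu(Z)+\int_Z|\dot p|\le\varepsilon$;
- **(M3)** $|\xi-\gamma\bar x|\le\varepsilon$, and $(p(0),-p(T))$ is a Fréchet $\varepsilon$-normal to $S$ at $\xi$.

It is *strong* if $Z=\emptyset$ and the constants $\sigma(t)$ in (M1) can be chosen integrable.

**Lemma 3.2.** *Let* (T) *hold with constants $K,\delta$, and let $\varepsilon<\delta/5$. Then every strong $\varepsilon$-multiplier satisfies $\max\{\|p\|_\infty,\|\dot p\|_1\}\le(6K+1)\varepsilon$.*

*Proof.* Add an affine function to $\bar x$ to obtain $z=(x,\dot x)\in A$ with $\gamma x=\xi$ and $\|z-\bar z\|\le3\varepsilon$. We have $(u,y)\in B$, and $w_0:=(u,y)-z$ has norm at most $5\varepsilon$.

Let $\|(\alpha,\beta)\|\le1$ and let $h>0$ be small. Apply (T) to $z$ and $w=w_0+h(\alpha,\beta)$. We obtain an arc $v$ with $\|(v,\dot v)\|\le2Kh$ such that
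$$\xi+\gamma v\in S,\qquad(u+v+h\alpha,\ y+\dot v+h\beta)\in B .$$
Insert the last pair in (2.1) and integrate. Since $\sigma$ is integrable,
$$h\int_I\big(\langle\dot p,\alpha\rangle+\langle p,\beta\rangle\big)-\big\langle(p(0),-p(T)),\gamma v\big\rangle\le(2K+1)\varepsilon h+O(h^2).$$
By (M3) the endpoint pairing is at most $4K\varepsilon h+o(h)$. Divide by $h$, let $h\downarrow0$ and take the supremum over $(\alpha,\beta)$. ∎

The constants in the next lemma do not depend on $F$, $S$ or the interval.

**Lemma 3.3.** *Let $0<\varepsilon\le1/20$. If* (T) *fails for $K=20/\varepsilon$ and $\delta=\varepsilon^4$, then there is an $\varepsilon$-multiplier with*
$$\big|\,\|\dot p\|_1+|p(T)|-1\,\big|\le\varepsilon. \tag{3.1}$$

*Proof.* Let $z=(x_0,\dot x_0)$ and $w=(a,b)$ violate (T). To $\xi=(\xi_0,\xi_T)\in S$ and $y\in Y$ we always associate the arc
$$x(t)=\xi_0+\int_0^t(y-b).$$
For triples $\zeta=(\xi,u,y)\in S\times B$ put
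$$\Phi(\zeta):=\max\{\|x+a-u\|_\infty,\ |x(T)-\xi_T|\},\qquad d(\zeta,\zeta'):=|\xi-\xi'|+\|y-y'\|_1 .$$
Note that $\|x-x'\|_\infty\le d(\zeta,\zeta')$.

*Step 1: a triple at which $\Phi$ cannot be halved.* Choose $(u_0,y_0)\in B$ whose distance $r_0$ from $z+w$ satisfies $r_0\le2\operatorname{dist}(z+w,B)\le4\varepsilon^4$. Then $\zeta_0:=(\gamma x_0,u_0,y_0)$ has $\Phi(\zeta_0)\le r_0$. As long as possible, choose $\zeta_{j+1}$ with
$$\Phi(\zeta_{j+1})\le\Phi(\zeta_j)/2,\qquad d(\zeta_j,\zeta_{j+1})\le2\Phi(\zeta_j)/\varepsilon .$$
The total length of the steps is at most $4r_0/\varepsilon$. If the process never stopped, the pairs $(x_j,\dot x_j)$ associated with $\zeta_j$ would converge to a point of $A\cap(B-w)$. Its distance from $z$ would be at most $2(r_0+4r_0/\varepsilon)\le K\operatorname{dist}(z+w,B)$, contrary to the choice of $z$ and $w$.

So we reach a triple $\zeta^*=(\xi^*,u^*,y^*)$ with $r:=\Phi(\zeta^*)\in(0,4\varepsilon^4]$ and
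$$\Phi(\zeta)>r/2\quad\text{whenever }d(\zeta,\zeta^*)\le2r/\varepsilon. \tag{3.2}$$
Every pair $(\xi,y)$ within $r/\varepsilon$ of $(\xi^*,y^*)$ is within $20\varepsilon^3$ of $(\gamma x_0,y_0)$. Hence it satisfies
$$|\xi-\gamma\bar x|+\|y-\dot{\bar x}\|_1\le21\varepsilon^3,\qquad\|x+a-\bar x\|_\infty\le22\varepsilon^3. \tag{3.3}$$

*Step 2: penalization.* For $N\in\mathbb N$ let $\phi(\chi,\rho):=N(|\chi|-\rho)_+^2$. On $[0,\infty)\times S\times Y$, with the sum metric, define
$$\Psi_N(\rho,\xi,y):=\rho+\phi(x(T)-\xi_T,\rho)+\int_I m(t)\min_{u:\,(u,y(t))\in G(t)}\phi\big(x(t)+a(t)-u,\rho\big)\,dt,$$
where $\min\emptyset=+\infty$. This functional is nonnegative, and it is lower semicontinuous by Fatou's lemma. Also $\Psi_N(r,\xi^*,y^*)=r$.

Ekeland's principle gives a point $(\rho_N,\xi_N,y_N)$ within $r/\varepsilon$ of $(r,\xi^*,y^*)$ at which $\Psi_N\le r$. This point minimizes the sum of $\Psi_N$ and $\varepsilon$ times the distance to it. Let $x_N$ be the associated arc, and let $u_N$ be a measurable function attaining the inner minimum.

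We claim that $\rho_N>0$ for some $N$. Otherwise, for all $N$,
$$|x_N(T)-\xi_{N,T}|^2+\int_I m|x_N+a-u_N|^2\le r/N .$$
For the sets $Z_N:=\{|x_N+a-u_N|>r/4\}$ this gives $\int_{Z_N}m(1+|x_N+a-u_N|)\to0$. On $Z_N$ we replace $(u_N,y_N)$ by another selection $(u',y')$ of $G$.

- Under (HL), take $u'=x_N+a$ and let $y'$ be a nearest point to $y_N$ in $F(u',t)$.
- Under (HB), $|\dot x_N|\le m+|b|$. Along a subsequence, $x_N\to x_\infty$ uniformly and $u_N\to x_\infty+a$ a.e. The domain of $F(\cdot,t)$ is closed, so we may take $u'=x_\infty+a$ and any measurable $y'\in F(u',t)$.

In both cases $\int_{Z_N}|y'-y_N|\to0$. The modified triples belong to $S\times B$, have $\Phi\le r/4+o(1)$, and lie within $r/\varepsilon+o(1)$ of $\zeta^*$. This contradicts (3.2).

*Step 3: first-order conditions.* Fix $N$ with $\rho_N>0$ and drop the index. For $\rho\ge0$, the function $\phi$ is $2N$ times the squared distance to the convex cone $\{|\chi|\le\rho\}$. So it is differentiable, its first-order remainder is at most $2N$ times the squared increment, and
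$$-\partial_\rho\phi=|\nabla_\chi\phi|=2N(|\chi|-\rho)_+ .$$
Define $p$ by
$$\dot p=m\,\nabla_\chi\phi(x+a-u,\rho),\qquad p(T)=-\nabla_\chi\phi(x(T)-\xi_T,\rho).$$
The function $\dot p$ is integrable because $\Psi_N\le r$.

Consider admissible increments of $(\rho,\xi,u,y)$ with $\Delta u$ bounded, and put $D=|\Delta\rho|+|\Delta\xi|+\|\Delta y\|_1$. Minimality and integration by parts give
$$\begin{aligned}\big(\|\dot p\|_1+|p(T)|-1\big)\Delta\rho+\big\langle(p(0),-p(T)),\Delta\xi\big\rangle&+\int_I\big(\langle\dot p,\Delta u\rangle+\langle p,\Delta y\rangle\big)\\&\le\varepsilon D+O(D^2)+4N\int_I m|\Delta u|^2 .\end{aligned}\tag{3.4}$$
Varying $\rho$ alone, in both directions, yields (3.1). Varying $\xi$ alone yields (M3), in view of (3.3).

Next, for a.e. $t$ the pair $(\dot p(t),p(t))$ satisfies (2.1) at $(u(t),y(t))$ with $\sigma=4Nm(t)$. If not, some measurable selection $(u',y')$ of $G$ violates it by at least $c>0$ on a set of positive measure on which $u'-u$ and $y'-y$ are bounded. Switching to $(u',y')$ on a subset of measure $h$, we get $ch\le O(h^2)$ from (3.4), which is impossible.

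Finally, let $Z:=\{|u-\bar x|>\varepsilon\}$, so that (M1) holds. By (3.3) and $\rho\le r$, we have $|x+a-u|-\rho\ge\varepsilon/2$ on $Z$. Since $N\int_I m(|x+a-u|-\rho)_+^2\le r$,
$$\mu(Z)+\int_Z|\dot p|\le\frac{4r}{\varepsilon^2}+\frac{4r}{\varepsilon}\le16\varepsilon^2+16\varepsilon^3\le\varepsilon .\qquad∎$$

The last lemma explains how the sets $E^\pm$ arise in the limit.

**Lemma 3.4.** *Let $\theta_k:[0,1]\to I$ be Lipschitz, strictly increasing and uniformly convergent to $\theta$, and let $p:[0,1]\to\mathbb R^n$ be continuous. Let $h_k\in L^1(I,\mathbb R^n)$ vanish outside a measurable set $D_k\subset\theta_k([0,1])$. Suppose that*
$$R_kh_k(t)\in\Gamma_{\varepsilon_k}\big(t,p(\theta_k^{-1}(t))\big)\quad\text{for a.e. }t\in D_k,$$
*where $\varepsilon_k\to0$, $R_k\ge1$ and $\mu(D_k)/R_k\to0$. Suppose also that $\eta_k:=(h_k\circ\theta_k)\theta_k'$ and $|\eta_k|$ converge weak-star in $L^\infty$ to $\eta$ and $\lambda$. Then $\eta=\lambda e$, where $e$ satisfies* (A3) *for some side function $\omega$.*

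*Proof.* Since $|\eta|\le\lambda$, we can write $\eta=\lambda e$ with $|e|\le1$. Along a subsequence, the limit $c_t:=\lim_k\mu\{s:\theta_k(s)<t\}$ exists for every $t$ in the set $J$ of Lemma 2.4. Put $\omega(s)=-$ if $\theta(s)\in J$ and $s<c_{\theta(s)}$, and put $\omega(s)=+$ otherwise. This is a side function.

Let $s_0\in(0,1)$ be a Lebesgue point of $(\eta,\lambda)$ with $\lambda(s_0)>0$, different from all the $c_t$. Put $t=\theta(s_0)$ and suppose that (A3) fails at $s_0$. By separation, some affine function $\langle v,\cdot\rangle+c$ is positive at $e(s_0)$ and negative on $E^{\omega(s_0)}(t,p(s_0))$.

Lemma 2.4(a) provides $\varepsilon$ and $\kappa$. Its inequality holds on $U=U_\varepsilon^{\omega(s_0)}(t)$. If $t\notin J$, by part (b) we can take $U$ to be a two-sided neighbourhood of $t$ instead. By the choice of $\omega$, there is a neighbourhood $V$ of $s_0$ such that, for large $k$,
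$$\theta_k(V)\subset U,\qquad \varepsilon_k+|p-p(s_0)|\le\varepsilon\ \text{ on }V .$$
For any interval $V'\subset V$, a change of variables and (2.2) give
$$\int_{V'}\big(\langle v,\eta_k\rangle+c|\eta_k|\big)=\int_{\theta_k(V')}\big(\langle v,h_k\rangle+c|h_k|\big)\le\frac1{R_k}\int_{D_k}\kappa\longrightarrow0 .$$
Hence $\langle v,\eta(s_0)\rangle+c\lambda(s_0)\le0$, a contradiction. ∎

## 4. Main result

**Theorem 4.1.** *Assume* (HB) *or* (HL). *The sets $A$ and $B$ are transversal at $\bar z$ if and only if $\bar z$ has no nontrivial adjoint curve.*

We prove the two implications as separate propositions. The first uses two classical facts.

- A bounded sequence in $L^1$ has a subsequence $f_k$ for which there are sets $D_k$ with $\mu(D_k)\to0$ such that the functions $f_k1_{I\setminus D_k}$ are equi-integrable [1, Section 5.2].
- If $g_k\to g$ weakly in $L^1(I,\mathbb R^n)$, then for a.e. $t$ the vector $g(t)$ lies in the closed convex hull of the cluster points of $g_k(t)$ [2].

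**Proposition 4.2.** *If $A$ and $B$ are not transversal at $\bar z$, then there is a nontrivial adjoint curve.*

*Proof.* Lemma 3.3 with $\varepsilon_k=2^{-k}$, $k\ge5$, gives multipliers $p_k$ with data $u_k,y_k,Z_k$. Then $y_k\to\dot{\bar x}$ a.e. Put $L_k:=T+\|\dot p_k\|_1\le T+2$, and let $\theta_k:[0,1]\to I$ be the inverse of
$$t\mapsto\frac1{L_k}\int_0^t(1+|\dot p_k|).$$
The functions $\theta_k$ and $p_k\circ\theta_k$ are uniformly bounded and $L_k$-Lipschitz. Along a subsequence they converge uniformly to $\theta$ and $p$. Condition (M3) gives (A4). Moreover, $p_k(t)\to p(\theta^{-1}(t))$ whenever $\theta^{-1}(t)$ is a single point.

*Case 1: $p\not\equiv0$.* After passing to a subsequence, there are sets $D_k'\supset Z_k$ with $\sum_k\mu(D_k')<\infty$ such that $g_k:=\dot p_k1_{I\setminus D_k'}$ converges weakly in $L^1$ to some $q$. Almost every $t$ belongs to only finitely many $D_k'$. So, by (M1) and (2.2), the cluster points of $g_k(t)$ lie in $W(t,p(\theta^{-1}(t)))$. This proves (A2). Put $D_k:=D_k'\setminus Z_k$ and $R_k:=1$.

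*Case 2: $p\equiv0$.* Put $g_k:=0$ and $q:=0$, so that (A2) holds. Put $D_k:=I\setminus Z_k$ and $R_k:=(\varepsilon_k+\|p_k\|_\infty)^{-1/2}\to\infty$.

In both cases let $h_k:=\dot p_k1_{D_k}$. By (2.2), the inclusion required in Lemma 3.4 holds with a new sequence of tolerances tending to zero. Since $|\eta_k|\le L_k$, the lemma applies along a subsequence and yields $\omega$, $\lambda$, $e$ satisfying (A3). By (M2),
$$p_k(\theta_k(s))=p_k(0)+\int_0^{\theta_k(s)}g_k+\int_0^s\eta_k+O(\varepsilon_k),$$
and (A1) follows in the limit. In Case 1 the curve is nontrivial. In Case 2, (3.1) gives $\|\lambda\|_1=\lim_k\|h_k\|_1=1$. ∎

**Proposition 4.3.** *If there is a nontrivial adjoint curve, then $A$ and $B$ are not transversal at $\bar z$.*

*Proof.* Let $0<\varepsilon\le1$. We construct a strong $O(\varepsilon)$-multiplier $\tilde p$ for which $\max\{\|\tilde p\|_\infty,\|\dot{\tilde p}\|_1\}$ stays bounded away from zero as $\varepsilon\to0$. Lemma 3.2 then rules out (T). The constants in $O(\varepsilon)$ depend only on $T$ and $\|\lambda\|_1$.

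We define $\tilde q=\dot{\tilde p}$, together with its base points and constants, separately on three parts of $I$. Put
$$m_1:=2\|p\|_\infty m,\qquad\sigma_0:=(2m_1+1)/\varepsilon^2\in L^1(I).$$

*Step 1: the fast motion.* If $\lambda=0$, as is always the case under (HL), put $\nu=0$, $\Omega=\emptyset$ and skip this step. Otherwise divide $[0,1]$ into finitely many intervals, on each of which $\int\lambda\le\varepsilon/2$. By (A3), the $\lambda$-mean of $e$ over such an interval is a convex combination of vectors from the sets $E^{\omega(s)}(\theta(s),p(s))$, with $s$ interior to the interval.

We thus obtain points $s_1\le\dots\le s_\nu$, times $t_i=\theta(s_i)$, vectors $e_i\in E^{\omega(s_i)}(t_i,p(s_i))$ and weights $\lambda_i\in(0,\varepsilon]$ with $\sum_i\lambda_i=\|\lambda\|_1$. With $s_0=0$ and $s_{\nu+1}=1$, they satisfy
$$\Big|\int_0^s\lambda e-\sum_{i\le j}\lambda_ie_i\Big|\le\varepsilon\quad\text{for }s_j\le s\le s_{j+1},\ \ 0\le j\le\nu. \tag{4.1}$$
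Around the distinct times $t_i$ choose intervals, relatively open in $I$ and with disjoint closures, which we call *windows*. Make them so short that their union $\Omega$ satisfies $\int_\Omega(\sigma_0+m+|q|)\le\varepsilon$.

The function $\ell=\ell_\varepsilon(\cdot\,;p(s_i),e_i)$ has infinite integral over $U_\beta^{\omega(s_i)}(t_i)$ for every $\beta>0$. Where $\ell>0$, select measurably vectors admissible in its definition, of norm at least $\frac12\min\{\ell,R\}$ with $R$ large. Then restrict to a suitable subset. This gives a set $D_i\subset U_\beta^{\omega(s_i)}(t_i)$ at positive distance from $t_i$, and a function $\tilde q$ on $D_i$ with bounded constants $\sigma$, such that
$$\tilde q(t)\in\Gamma_\varepsilon(t,p(s_i)),\qquad\big|\tilde q-|\tilde q|e_i\big|\le\varepsilon|\tilde q|,\qquad\int_{D_i}|\tilde q|=\lambda_i. \tag{4.2}$$

We can arrange that $D_i$ lies in the window of $t_i$ and that $\sup D_i<\inf D_{i+1}$. Indeed, among the indices with a common time, those with $\omega(s_i)=-$ come first. Choose their sets in increasing order of $i$, decreasing $\beta$ each time. Choose the sets with $\omega(s_i)=+$ in decreasing order of $i$, in the same way.

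*Step 2: the slow motion.* By (A2), for a.e. $t\notin\Omega$ the vector $q(t)$ is within $\varepsilon$ of a convex combination $\sum_{l=0}^n\alpha_lq_l$ with $q_l\in\Gamma_\varepsilon(t,p(\theta^{-1}(t)))$. Their base points can be taken with $|y_l-\dot{\bar x}(t)|\le\varepsilon$. Choose all these data measurably.

Let $I_R\subset I\setminus\Omega$ be the set where the $q_l$ and their constants are bounded by $R$. Fix $R$ so large that $\int_{I\setminus I_R}(\sigma_0+|q|)\le2\varepsilon$. Apply Lyapunov's convexity theorem on the cells of a fine partition of $I$. It gives a measurable index $l(t)$ such that $\tilde q:=q_{l(\cdot)}$ on $I_R$ satisfies
$$\Big|\int_{[0,t]\cap I_R}(\tilde q-q)\Big|\le(T+1)\varepsilon\quad\text{for all }t. \tag{4.3}$$

*Step 3: the remaining times.* Let $j(t)$ be the number of indices with $\inf D_i\le t$. For a.e. $t\notin\Omega$ put $\varsigma(t):=\theta^{-1}(t)$. For $t\in\Omega$ put $\varsigma(t):=s_{j(t)}$ if $j(t)\ge1$ and $D_{j(t)}$ lies in the same window as $t$, and put $\varsigma(t):=s_{j(t)+1}$ otherwise.

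Then $s_{j(t)}\le\varsigma(t)\le s_{j(t)+1}$, and $\varsigma=s_i$ on $D_i$. The times $t$ and $\theta(\varsigma(t))$ either coincide or lie in the same window. On $I_R\cup\bigcup_iD_i$ we already have
$$\tilde q(t)\in\Gamma_\varepsilon\big(t,p(\varsigma(t))\big). \tag{4.4}$$

For the other times put $\pi=p(\varsigma(t))$. We have
$$\langle\pi,y-\dot{\bar x}(t)\rangle\le m_1(t)\big(1+|u-\bar x(t)|\big)\quad\text{for }(u,y)\in G(t).$$
This is clear under (HB). Under (HL) it follows from (2.4) and Lipschitz continuity, since $W(t,\pi)\ne\emptyset$ by (A2). Therefore the function
$$\langle\pi,y-\dot{\bar x}(t)\rangle-\varepsilon|y-\dot{\bar x}(t)|-\sigma_0(t)|u-\bar x(t)|^2$$
attains its maximum on $G(t)$, at a point $(u,y)$ which we choose measurably. The maximum is nonnegative, so $|u-\bar x(t)|\le\varepsilon$ and $|y-\dot{\bar x}(t)|\le\sigma_0(t)$.

Put $\tilde q(t):=-2\sigma_0(t)(u-\bar x(t))$. Maximality gives (4.4), with base point $(u,y)$ and constant $\sigma_0(t)$. Also $|\tilde q|\le2\sigma_0$.

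*Step 4: conclusion.* The base points now form an element $(u,y)\in B$ with $\|y-\dot{\bar x}\|_1=O(\varepsilon)$, and the constants are integrable. Put $\tilde p(t):=p(0)+\int_0^t\tilde q$.

By (4.1) and (4.2), the sets $D_i$ contribute $\int_0^{\varsigma(t)}\lambda e+O(\varepsilon)$ to this integral. By (4.3) and the choice of $\Omega$ and $R$, the rest contributes
$$\int_0^tq+O(\varepsilon)=\int_0^{\theta(\varsigma(t))}q+O(\varepsilon).$$
So (A1) gives $\tilde p(t)=p(\varsigma(t))+O(\varepsilon)$ a.e. In the same way, $\tilde p(T)=p(1)+O(\varepsilon)$. By (4.4), (2.2) and (A4), $\tilde p$ is a strong $O(\varepsilon)$-multiplier.

If $\lambda\ne0$, then $\|\dot{\tilde p}\|_1\ge\|\lambda\|_1$. If $\lambda=0$, then $\|\tilde p\|_\infty\ge\|p\|_\infty-O(\varepsilon)$. ∎

By Lemma 2.3, the criterion takes a simple form in the setting of [7].

**Corollary 4.4.** *Under* (HL), *the sets $A$ and $B$ are transversal at $\bar z$ if and only if $p=0$ is the only absolutely continuous solution of*
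$$\dot p(t)\in\overline{\operatorname{co}}\,W(t,p(t))\ \text{ a.e.},\qquad(p(0),-p(T))\in N_S(\gamma\bar x). \tag{4.5}$$

## 5. Application to Filippov's estimate and local controllability

We first consider initial value problems. For $t_0\in[0,T)$ and a closed set $C\ni\bar x(t_0)$, form the sets $A$ and $B$ on $[t_0,T]$ with $S=C\times\mathbb R^n$. Then (T) is a local Filippov estimate in $W^{1,1}$, uniform with respect to small errors in the state and the velocity.

**Theorem 5.1.** *Assume* (HB) *or* (HL). *The following are equivalent.*

(a) *Estimate* (T) *holds for all these problems, with constants independent of $t_0$ and $C$.*

(b) *Estimate* (T) *holds for $C=\{\bar x(t_0)\}$, with constants independent of $t_0$.*

(c) *For every $t\in I$, each sign and every $\alpha>0$, there is no absolutely continuous solution of*
$$p'(s)\in\operatorname{co}E^\pm(t,p(s))\ \text{ a.e. on }[0,\alpha],\qquad p(\alpha)=0. \tag{5.1}$$

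*Proof.* Clearly (a) implies (b).

(b)⇒(c). Suppose that (5.1) has a solution. By Lemma 2.3 we are in case (HB). After rescaling to $[0,1]$, the solution satisfies (A1) and (A3) with $\theta\equiv t$, $q=0$, $\lambda\equiv\alpha$ and a constant $\omega$.

Carry out Steps 1 and 3 of the proof of Proposition 4.3 inside a single window around $t$, and let $t_0$ be its left end. To the right of the window put $\varsigma=1$ and $\tilde q=0$, with base point $\bar z$ and constant $0$. This satisfies (4.4), because $p(1)=0$.

As in Step 4, the arc $\tilde p=p(0)+\int_{t_0}^{\,\cdot}\tilde q$ is a strong $O(\varepsilon)$-multiplier on $[t_0,T]$ for $C=\{\bar x(t_0)\}$, and $\|\dot{\tilde p}\|_1\ge\alpha$. For small $\varepsilon$ this contradicts (b), by Lemma 3.2.

(c)⇒(a). Suppose that (a) fails. For $k\ge3$ apply Lemma 3.3 with $\varepsilon=k^{-k-2}$ to a problem for which (T) fails with the corresponding constants. Since the right endpoint is free, the resulting multiplier $\hat p$ has $|\hat p(T)|\le\varepsilon$ and $\|\dot{\hat p}\|_1\ge1-2\varepsilon$.

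Choose times $\tau_1<\dots<\tau_{k+1}$ with $\int_{\tau_i}^T|\dot{\hat p}|=k^{-i}$. One of the intervals $[\tau_i,\tau_{i+1}]$, which we call $I_k$, has length at most $T/k$. On it put $p_k:=k^i\hat p$. Then
$$\int_{I_k}|\dot p_k|=1-\frac1k,\qquad|p_k(\tau_{i+1})|\le\frac2k,\qquad\int_{I_k\cap Z}|\dot p_k|\le\frac1k .$$
By (2.2), $\dot p_k(t)\in\Gamma_{1/k}(t,p_k(t))$ a.e. on $D_k:=I_k\setminus Z$.

Let $\theta_k:[0,1]\to I_k$ be the inverse of the normalized primitive of $1+|\dot p_k|$. The normalizing constants $L_k$ tend to $1$. Along a subsequence, $\theta_k$ tends to a constant $t$, and $p_k\circ\theta_k$ tends uniformly to an arc $p$ with $p(1)=0$.

Apply Lemma 3.4 along a further subsequence, with $h_k=\dot p_k1_{D_k}$ and $R_k=1$. Since $|\eta_k|\le L_k\to1$ and $\int_0^1|\eta_k|\to1$, we have $\lambda=1$ and $p'=e$. The side function is constant on some interval $(s_0,1)$. There $p$ gives a solution of (5.1), so (c) fails. ∎

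Next we identify a part of the Lipschitz assumption that cannot be dropped. It is a set-valued analogue of Rockafellar's directional Lipschitz property [19].

**Theorem 5.2.** *Assume* (HB) *or* (HL), *and let $A$ and $B$ be transversal at $\bar z$ for some $S$. Then there are $\delta>0$, $\kappa\in L^1(I)$ and a step function $v:I\to\mathbb R^n$ such that, for a.e. $t$,*
$$F(u,t)\subset F\big(u+h(v(t)+b),t\big)+h\kappa(t)\bar{\mathbf B} \tag{5.2}$$
*whenever $|u-\bar x(t)|\le\delta$, $0\le h\le\delta$ and $|b|\le1$. If all values of $F$ are singletons, then $F(\cdot,t)$ is $2\kappa(t)$-Lipschitz on $\bar x(t)+\frac\delta2\bar{\mathbf B}$ for a.e. $t$.*

*Proof.* Suppose that $0\in\operatorname{co}E^\pm(t,0)$ for some $t$ and some sign. Choose $\theta$ equal to $t$ on an interval, let $\lambda$ be the indicator of this interval, and let $\omega$ be this sign. With $p=q=e=0$ we get a nontrivial adjoint curve, contrary to Theorem 4.1.

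Hence for each $t$ and each sign there is $v$ with $\langle v,e\rangle+1<0$ on $E^\pm(t,0)$. By Lemma 2.4(a) and the compactness of $I$, there are $\varepsilon>0$, $\kappa\in L^1$ and a step function $v$ such that, for a.e. $t$,
$$\langle v(t)+b,q\rangle\le\varepsilon\kappa(t)\quad\text{for }q\in\Gamma_\varepsilon(t,0),\ |b|\le1. \tag{5.3}$$
Put $\delta:=\varepsilon/(\|v\|_\infty+3)$. Fix such a $t$ and a point $(u_0,y_0)\in G(t)$ with $|u_0-\bar x(t)|\le\delta$. The function $\psi(u):=\operatorname{dist}(y_0,F(u,t))\in[0,+\infty]$ is lower semicontinuous, and $\psi(u_0)=0$.

Let $\zeta$ be a proximal subgradient of $\psi$ at a point $u$ with $|u-\bar x(t)|<\varepsilon$, and let $y\in F(u,t)$ be nearest to $y_0$. Since $\psi\ge0$, the proximal inequality holds globally for a large $\sigma$. Thus, for $(u',y')\in G(t)$,
$$\langle\zeta,u'-u\rangle\le\psi(u')-\psi(u)+\sigma|u'-u|^2\le|y'-y|+\sigma|u'-u|^2 .$$
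So $\varepsilon\zeta\in\Gamma_\varepsilon(t,0)$, and (5.3) gives $\langle\zeta,v(t)+b\rangle\le\kappa(t)$.

The mean value inequality [11, Section 3.2] states that, for any $r<\psi(u_1)-\psi(u_0)$, there are proximal subgradients $\zeta$ at points arbitrarily close to $[u_0,u_1]$ with $r<\langle\zeta,u_1-u_0\rangle$. For $u_1=u_0+h(v(t)+b)$ it yields $\psi(u_1)\le h\kappa(t)$, which is (5.2).

In the single-valued case, take $u,u'$ in the smaller ball and $h=|u-u'|$. By (5.2), both $F(u,t)$ and $F(u',t)$ are within $h\kappa(t)$ of $F(u+hv(t),t)$. ∎

Finally, let $S=C\times M$ with $C$ and $M$ closed. Denote by $\mathcal R(T,C)$ the set reachable from $C$ at time $T$. Following [7], let $\mathcal R^L$ be the set of endpoints $v(T)$ of the arcs with $v(0)\in\widehat T_C(\bar x(0))$ and $(v(t),\dot v(t))\in\widehat T_{G(t)}(\bar z(t))$ a.e. Here $\widehat T$ is the Clarke tangent cone.

**Corollary 5.3.** *Assume* (HB) *or* (HL), *and suppose that $\bar z$ has no nontrivial adjoint curve. Then $0\in\operatorname{int}(\mathcal R(T,C)-M)$. Moreover, there is $c>0$ such that*
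$$\operatorname{dist}\big((x,\dot x),A\cap B\big)\le c\operatorname{dist}(x(T),M)$$
*for all trajectories $x$ starting in $C$ with $(x,\dot x)$ close to $\bar z$. Under* (HL), *the hypothesis holds whenever*
$$\mathcal R^L-\widehat T_M(\bar x(T))=\mathbb R^n. \tag{5.4}$$

*Proof.* By Theorem 4.1, (T) holds. For $\chi\in\mathbb R^n$ let $w_\chi(t):=(t\chi/T,\chi/T)$, so that $\|w_\chi\|=2|\chi|$.

For small $\chi$, (T) gives a point $z\in A$ with $z+w_\chi\in B$. The pair $z+w_\chi$ is a trajectory from $C$ to $M+\chi$. This proves the first assertion.

For the second, choose $\chi$ with $x(T)+\chi\in M$ and $|\chi|=\operatorname{dist}(x(T),M)$. Apply (T) with $z=(x,\dot x)+w_\chi$ and $w=0$. This gives the bound with $c=2(K+1)$.

Now assume (HL) and (5.4), and let $p$ solve (4.5). Limiting normals are polar to Clarke tangents. So, by (2.4), $\langle p,v\rangle$ is nonincreasing for every arc $v$ in the definition of $\mathcal R^L$. With the endpoint condition, this shows that $p(T)$ is polar to the set in (5.4). Hence $p(T)=0$, and $|\dot p|\le m|p|$ gives $p=0$. ∎

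Condition (5.4) is the hypothesis of [7, Corollary 5.4], which is thus a special case.

## Appendix A. Examples

**Example A.1 (the classical adjoint conditions are not exact).** Let $n=2$, $T=1$, $\bar x=0$ and
$$F(x)=\{0,-|x_2|,-1\}\times\{0\},\qquad C=\{x_1=0\},\qquad M=\{x_1=x_2\}.$$
For $p(t)=(1,-t)$, the pair $(\dot p,p)$ is normal to the graph along the branch $y_1=x_2<0$. So this arc satisfies the extended Euler–Lagrange and Weierstrass conditions (2.4). It also satisfies the endpoint condition. In particular, (5.4) fails.

However, $W(t,p)\subset\{0\}$ for every $p$:

- if $p_1<0$, the set is empty by (2.4);
- if $p_1=0$, then (2.1) gives $|q|\le\varepsilon$;
- if $p_1>\varepsilon$, then (2.1) with $u'=u$ forces $y=0$, and then $q=0$.

So the solutions of (4.5) are constant, and the endpoint condition makes them zero. The sets $A$ and $B$ are transversal.

**Example A.2 (the path of a jump matters).** Let $n=2$, $\mathbf e=(0,1)$ and $V_0=\{0\}\times[-1,1]$. For a compact set $V\supset V_0$ put
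$$F(x)=V_0\ \text{ if }x_2<0,\qquad F(x)=V\ \text{ if }x_2\ge0 .$$
A nonzero $q$ in (2.1) requires $u_2=0$, $y\notin V_0$ and $q=-c\,\mathbf e$ with $c>0$. So the only candidate for a solution of (5.1) is $p(s)=(\alpha-s)\mathbf e$.

First let $V=\{|y_1|+|y_2|\le1\}$. For $p=\beta\mathbf e$ with $\beta>0$, inequality (2.1) with $(u',y')=(u,\mathbf e)$ gives
$$\beta(1-y_2)\le\varepsilon|\mathbf e-y|\le\sqrt2\,\varepsilon(1-y_2).$$
For small $\varepsilon$ this forces $y=\mathbf e\in V_0$. Hence $E^\pm(t,\beta\mathbf e)=\emptyset$, and the Filippov estimate of Theorem 5.1 holds along every trajectory.

Yet $F$ is discontinuous, and it is not one-sided Lipschitz. Indeed, for $x=(h,0)$, $x'=(0,-h^2)$ and $y=(1,0)\in F(x)$, we have $\langle x-x',y-y'\rangle\ge h-h^2$ for all $y'\in F(x')$.

Now let $V=\bar{\mathbf B}$ and $\bar x=0$. Choose a unit vector $y\notin V_0$ with $\beta|y-\mathbf e|\le\varepsilon/2$. Then $\langle\beta\mathbf e,y'-y\rangle\le\frac\varepsilon2|y'-y|$ on $V$. Also $|y'-y|\ge\operatorname{dist}(y,V_0)>0$ at all points of the graph with $u_2'<0$. So (2.1) holds at $(0,y)$ with $q=-c\,\mathbf e$ for every $c>0$, provided that $\sigma$ is large. Thus (5.1) has a solution, and the estimate fails.

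**Example A.3 (the two sides must be distinguished).** Let $n=1$, $T=2$ and $\bar x=0$. Put $F(x,t)=\{-1,0,1\}$ if $(1-t)x\ge0$, and $F(x,t)=\{-1,1\}$ otherwise.

For $\varepsilon<|p|$, inequality (2.1) forces $y=\operatorname{sign}p$ and then $q=0$. So $E^\pm(t,p)=\emptyset$ for $p\ne0$. Each set $E^\pm(t,0)$ has at most one point, and
$$E^-(1,0)=\{-1\},\qquad E^+(1,0)=\{1\}.$$
Hence (5.1) has no solution, and the initial value problem is transversal. But $0\in\operatorname{co}\big(E^-(1,0)\cup E^+(1,0)\big)$. Merging the two sides in (A3) would therefore create a nontrivial adjoint curve.
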